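\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Finite-Codebook Proof of the Mapping \\ Formulation of the Information Bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The information bottleneck (IB) problem is usually written as a minimization over an encoder, a prior and a decoder. Chen, Wu, Xu, Zhang and Wu showed that the optimal value is unchanged when the prior is frozen at a continuous law and only the decoder is optimized. Their proof rests on the Borel isomorphism theorem. This paper gives a short proof that needs no map between the latent spaces and no topology: by the law of large numbers, Fatou's lemma and Jensen's inequality, both optimal values equal one infimum over finite codebooks. The same codebooks give the consistency of the associated neural estimator, without universal approximation or a uniform law of large numbers.
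\end{abstract}
\begin{IEEEkeywords}
Information bottleneck, finite codebooks, strong consistency.
\end{IEEEkeywords}

\section{Introduction}

The information bottleneck (IB) of Tishby, Pereira and Bialek \cite{tishby} asks for a compressed description $T$ of an observation $X$ that remains informative about a target $Y$. Its standard variational form has three unknowns: an encoder $p(t|x)$, a prior $q(t)$ and a decoder $r(y|t)$.

The main theorem of Chen et al.\ \cite[Thm.~1]{chen} reduces these to one, a decoder fed by a fixed noise variable $Z$. They call the resulting problem the MA-IB model, after the mapping approach of Rose \cite{rose}. They also give a consistency theorem for a neural estimator of its value \cite[Thm.~2]{chen}, in the manner of \cite{mine,nerd}.

Both proofs rely on substantial outside results. The first transports $Z$ exactly onto the prior by the Borel isomorphism theorem, which requires complete separable metric spaces. The second combines a universal approximation theorem with a law of large numbers that must hold uniformly in the network parameters.

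In this paper, we observe that exact transport is more than the theorem needs. A finite sample from the prior is almost as good as the prior itself, and $Z$ can imitate a finite distribution once its alphabet is cut into finitely many pieces. This proves the main theorem for discrete and continuous $X$ and $Y$ alike. For the consistency theorem, a rounding argument leaves only finitely many codebooks to examine, and a suitable network can be written down explicitly.

The ingredients are classical. The elimination of the encoder is the Blahut--Arimoto step \cite{blahut,csiszar,tishby}, also used in \cite{chen}. Replacing a mixture by a sample from it is Maurey's empirical method \cite{pisier}; see \cite{libarron} for finite mixtures under logarithmic loss. Its closest use that we know is by Yang et al.\ \cite[Prop.~4.3]{yang}, who treat the rate-distortion functional of a sub-Gaussian source under squared error through entropic optimal transport. The extra word that we add to the sample is the reference letter of rate-distortion theory \cite{berger}. For finite $Y$, Hirche and Winter \cite{hirche} obtain finite, nearly optimal bottlenecks from a net on the probability simplex. Our rounding is a multiplicative version of such a net, used as in the bracketing argument \cite[Sec.~19.2]{vdv}. Consistency of plug-in rate-distortion estimators is studied in \cite{harrison}. What we add is the combination of these ideas into direct proofs of the two theorems of \cite{chen}.

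Section II fixes the setting. Section III proves the main theorem, and Section IV treats the neural estimator. Section V tests the hypotheses on examples, and Section VI concludes.

\section{Preliminaries}

Fix $\beta>0$ and a pair $(X,Y)$ with conditional density $p(y|x)$ and marginal density $p_Y$. Alphabets are measurable spaces. Densities are taken with respect to $\sigma$-finite measures $dy$ and $dt$, and conditional densities are jointly measurable. For a probability density $\rho$ on $\mathcal Y$, put
\[
d(x,\rho)=\int dy\,p(y|x)\log\frac1{\rho(y)},\quad
w(x,\rho)=e^{-\beta d(x,\rho)} .
\]
Write $r_t=r(\cdot|t)$ for a decoder $r$. The triple minimization of \cite{tishby} has the objective
\begin{equation}
\begin{aligned}
\mathcal L(p,q,r)={}&E\int dt\,p(t|X)\log\frac{p(t|X)}{q(t)}\\
&+\beta\,E\int dt\,p(t|X)\,d(X,r_t),
\end{aligned}
\label{tri}
\end{equation}
and the MA-IB model of \cite{chen} has the objective
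\begin{equation}
G(r)=E\Big[-\log\int P_Z(dz)\,w(X,r_z)\Big].
\label{maib}
\end{equation}
Optimal values are infima, and a cost of the form $\infty-\infty$ counts as $+\infty$. We make three conditions of the setting explicit.

\begin{itemize}
\item \emph{$H(Y)$ is finite}, that is, $E|\log p_Y(Y)|<\infty$. This is what makes \eqref{tri} a form of the IB problem, since minimizing over $q$ and $r$ leaves $I(X;T)-\beta I(Y;T)$ plus the constant $\beta H(Y)$.\footnote{For discrete $Y$ with $H(Y)=\infty$, both optimal values are $+\infty$. Indeed $\mathcal L\ge I(Y;T)+\beta H(Y|T)\ge\min\{1,\beta\}H(Y)$ on every alphabet, while a finite $G(r)$ would be the value of $\mathcal L$ for the prior $P_Z$ and the encoder proportional to $w(x,r_z)P_Z(dz)$.}

\item \emph{The size of $\mathcal T$ is no constraint}: it contains infinitely many disjoint sets of finite positive measure, as $\mathbb R^s$ and $\mathbb N$ do.

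\item \emph{$Z$ is continuous}, that is, $P_Z$ has no atoms. This is assumed within the proof in \cite{chen}, and cannot be dropped (Section V).
\end{itemize}

Continuity is used only to cut $\mathcal Z$ into finitely many cells of prescribed probabilities. When $Z$ has a density on $\mathbb R^s$, one cuts at quantiles of its first coordinate. On an abstract space, one uses the fact that an atomless probability measure takes every value in $[0,P_Z(S)]$ on the measurable subsets of a measurable set $S$ \cite{sierpinski}.

\section{A Codebook Approach to the MA-IB Model}

This section compares both problems with a third. A \emph{codebook} $\mathsf c$ is a finite list of probability densities $\rho_a$ on $\mathcal Y$, its \emph{words}, with positive weights $c_a$ summing to one. Its cost is
\[
J(\mathsf c)=E\Big[-\log\sum_a c_a\,w(X,\rho_a)\Big],
\]
and $J^*$ is the infimum of $J$ over all codebooks. This number involves neither $\mathcal T$ nor $Z$.

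\begin{theorem}[MA-IB Model {\cite[Thm.~1]{chen}}]
\label{main}
The objectives \eqref{tri} and \eqref{maib} have the same optimal value. More precisely,
\[
\inf_{p,q,r}\mathcal L(p,q,r)=J^*=\inf_r G(r).
\]
\end{theorem}

\begin{proof}
\emph{Neither value is below $J^*$.} Let $Q$ be a probability measure on any alphabet, let $r$ be a decoder on that alphabet, and put $A(x)=\int Q(dt)\,w(x,r_t)$. We claim that
\begin{equation}
J^*\le E[-\log A(X)].
\label{key}
\end{equation}
Draw $t_1,t_2,\dots$ independently from $Q$. For each $x$, the law of large numbers for nonnegative variables gives, almost surely,
\[
A_m(x):=\frac1m\sum_{j=1}^m w(x,r_{t_j})\longrightarrow A(x).
\]
By Fubini's theorem we can fix one sequence $(t_j)$ for which this holds at $P_X$-almost every $x$. Give weight $\delta\in(0,1)$ to the word $p_Y$, and weight $(1-\delta)/m$ to each of $r_{t_1},\dots,r_{t_m}$. This is a codebook, so
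\[
J^*\le E\big[-\log\big(\delta\,w(X,p_Y)+(1-\delta)A_m(X)\big)\big].
\]
The integrand is at most $\beta d(X,p_Y)-\log\delta$, which is integrable because $H(Y)$ is finite. As $m\to\infty$, Fatou's lemma therefore yields
\[
J^*\le E[-\log A(X)]-\log(1-\delta),
\]
and $\delta\to0$ proves \eqref{key}.

With $Q=P_Z$, \eqref{key} says that $J^*\le G(r)$. Next take a triple with $\mathcal L(p,q,r)<\infty$, and let $Q(dt)=q(t)\,dt$. Jensen's inequality under $p(\cdot|x)$, applied to $q(t)w(x,r_t)/p(t|x)$, gives
\[
-\log A(x)\le\int dt\,p(t|x)\Big[\log\frac{p(t|x)}{q(t)}+\beta d(x,r_t)\Big].
\]
Hence \eqref{key} also gives $J^*\le\mathcal L(p,q,r)$.

\emph{Neither value is above $J^*$.} Take a codebook with $J(\mathsf c)<\infty$, so that $B(x)=\sum_a c_aw(x,\rho_a)$ is positive almost everywhere. Cut $\mathcal Z$ into cells of probabilities $c_a$, and let $r_z=\rho_a$ on cell $a$. Then $G(r)=J(\mathsf c)$.

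Likewise, choose a prior $q$ and a partition of $\mathcal T$ into cells of $q$-mass $c_a$, and let $r_t=\rho_a$ on cell $a$. The encoder $p(t|x)=q(t)w(x,r_t)/B(x)$ satisfies\footnote{If $B(x)=\infty$, which cannot happen for discrete $Y$, let $p(\cdot|x)$ be $q$ conditioned on the first cell $a$ with $w(x,\rho_a)=\infty$. The identity then reads $-\infty=-\infty$.}
\[
\log\frac{p(t|x)}{q(t)}+\beta d(x,r_t)=-\log B(x)
\]
wherever $p(t|x)>0$. The first term of \eqref{tri} is finite, since $p(t|x)/q(t)\le1/\min_ac_a$. Integrating the identity gives $\mathcal L(p,q,r)=J(\mathsf c)$.
\end{proof}

\begin{remark}
The measure $Q$ is only sampled. It may therefore have atoms, and its alphabet needs no topology. The proof also shows that decoders with finitely many values suffice in \eqref{maib}.
\end{remark}

\begin{remark}
The theorem concerns optimal values, and no minimizer is assumed to exist. The proof does not produce the exact map $T=\varphi(Z)$ discussed in \cite[Remark~2]{chen}. On the real line that map is a quantile transform. Its construction on general alphabets is the step that sampling removes.
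\end{remark}

\section{Consistency of the Neural Estimator}

This section proves the second theorem of \cite{chen} with the same codebooks. Their network ends in a softmax layer and takes a continuous random vector as input. Accordingly, $\mathcal Y$ is now finite and $Z$ has a density on $\mathbb R^s$.

\subsection{Neural Estimation}

Let $z_1,z_2,\dots$ be i.i.d.\ from $P_Z$. Let the rows $(x_i,y_{1,i},y_{2,i},\dots)$ be i.i.d., where $x_i\sim P_X$ and, given $x_i$, the labels are i.i.d.\ from $u_i=p(\cdot|x_i)$. Denote the empirical distribution of $y_{1,i},\dots,y_{l,i}$ by $u_{il}$. For a codebook $\mathsf c$ and a distribution $u$ on $\mathcal Y$, put
\[
f_{\mathsf c}(u)=-\log\sum_a c_a\prod_y\rho_a(y)^{\beta u(y)},
\]
with $0^0=1$. Then $J(\mathsf c)=Ef_{\mathsf c}(u_1)$, and its empirical version is
\[
\widehat J(\mathsf c)=\frac1n\sum_{i=1}^n f_{\mathsf c}(u_{il}).
\]
The loss of a network $r_\theta$ in \cite{chen} is
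\[
F(\theta)=-\frac1n\sum_{i=1}^n\log\frac1m\sum_{j=1}^m\prod_y r_\theta(y|z_j)^{\beta u_{il}(y)}.
\]
This is exactly $\widehat J$ of the codebook with words $r_\theta(\cdot|z_j)$ and weights $1/m$. The estimator is $\widehat G_{mnl}(\Theta)=\inf_{\theta\in\Theta}F(\theta)$.

Let $\Theta_k$ be the compact parameter set of the networks with one hidden layer of $k$ ReLU units, a softmax output, and all weights and biases in $[-k,k]$. The corresponding families of decoders increase with $k$.

\subsection{Asymptotic Analysis}

As in the proof in \cite{chen}, the domain is chosen after the accuracy. Section V shows that this order is necessary.

\begin{theorem}[cf.\ {\cite[Thm.~2]{chen}}]
\label{cons}
For every $\varepsilon>0$ there is a $k$ such that, with probability one,
\[
\big|\widehat G_{mnl}(\Theta)-\inf_rG(r)\big|<\varepsilon
\]
for all sufficiently large $m,n,l$. This holds for $\Theta=\Theta_k$ and, simultaneously, for every larger family of decoders. In particular, $\widehat G_{mnl}(\Theta_k)\to\inf_rG(r)$ almost surely as $k,m,n,l\to\infty$ at arbitrary rates.
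\end{theorem}

Uniformity in $\theta$ comes from the following deterministic fact.

\begin{lemma}
\label{round}
For every $\eta>0$ there is a finite set $\mathcal C$ of codebooks with strictly positive words such that each codebook $\mathsf c$ has some $\mathsf c'\in\mathcal C$ with $f_{\mathsf c'}\le f_{\mathsf c}+\eta$ everywhere.
\end{lemma}

\begin{proof}
For a distribution $v$ on $K$ points, the integers $\lfloor Nv_b\rfloor+1$ sum to at most $N+K$. Increase one of them until the sum is $N+K$, and divide by $N+K$. The result is a strictly positive distribution $v'\ge v/(1+K/N)$, lying in a finite set that depends only on $K$ and $N$.

Round every word in this way. This raises $f_{\mathsf c}$ by at most $\beta\log(1+|\mathcal Y|/N)$, which is below $\eta/2$ for large $N$. The words now lie in a fixed finite set, so after merging equal words the weights form a distribution on that set. Round this distribution too, finely enough to lose at most another $\eta/2$.
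\end{proof}

\begin{proof}[Proof of Theorem~\ref{cons}]
By Theorem~\ref{main}, $\inf_rG(r)=J^*$. Take $\mathcal C$ from Lemma~\ref{round} with $\eta=\varepsilon/3$, so that
\begin{equation}
J^*\le\min_{\mathsf c\in\mathcal C}J(\mathsf c)\le J^*+\eta.
\label{net}
\end{equation}

\emph{One codebook.} For $\mathsf c\in\mathcal C$, the function $f_{\mathsf c}$ is $\ell^1$-Lipschitz with constant $\Lambda=\beta\max_{a,y}|\log\rho_a(y)|$. Put $e_{iL}=\sup_{l\ge L}\|u_{il}-u_i\|_1\le2$. For all $l\ge L$,
\[
\Big|\widehat J(\mathsf c)-\frac1n\sum_{i=1}^nf_{\mathsf c}(u_i)\Big|\le\frac\Lambda n\sum_{i=1}^ne_{iL}.
\]
Almost surely, for every $L$, the two averages converge to $J(\mathsf c)$ and $Ee_{1L}$. Also $u_{1l}\to u_1$ almost surely, so $Ee_{1L}\to0$ by bounded convergence. Thus, almost surely, $\widehat J(\mathsf c)\to J(\mathsf c)$ as $n,l\to\infty$, for each of the finitely many $\mathsf c\in\mathcal C$.

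\emph{Lower bound.} The loss of any decoder is $\widehat J$ of a codebook. By Lemma~\ref{round}, it is at least $\min_{\mathcal C}\widehat J-\eta$. This bound does not depend on the decoder, and by \eqref{net} its limit is at least $J^*-\eta$.

\emph{Upper bound.} Let $\mathsf c$ minimize $J$ over $\mathcal C$. The first coordinate $Z^{(1)}$ of $Z$ has a continuous distribution function, so there are disjoint compact intervals $I_a$ with $P(Z^{(1)}\in I_a)>e^{-\eta}c_a$. Let $g:\mathbb R\to\mathbb R^{\mathcal Y}$ be the continuous function that equals $\log\rho_a$ on $I_a$, is affine on the gaps, and is constant on the two outer half-lines. It has the form
\[
g(\zeta)=g_0+\sum_b g_b\max\{\zeta-\zeta_b,0\},
\]
where the $\zeta_b$ are the endpoints of the intervals. Hence $r_\theta(\cdot|z)=\operatorname{softmax}g(z^{(1)})$ is a network in some $\Theta_k$, and it equals $\rho_a$ when $z^{(1)}\in I_a$.

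Almost surely, for all large $m$, each $I_a$ contains at least $e^{-\eta}c_am$ of the points $z^{(1)}_1,\dots,z^{(1)}_m$. Keeping only these terms in the loss gives $F(\theta)\le\widehat J(\mathsf c)+\eta$. By \eqref{net}, the limit of the right side is at most $J^*+2\eta$. Since $2\eta<\varepsilon$, the two bounds prove the theorem.
\end{proof}

\begin{remark}
Another activation serves equally well if its networks can approximate the one-variable function $g$ uniformly on a bounded interval. An error of $\xi$ in the logits adds at most $2\beta\xi$ to the upper bound, and the lower bound does not involve the network.
\end{remark}

\section{Examples and Discussions}

\subsection{The Hypotheses}

Let $X=Y$ be a fair bit and let $\beta>1$. The codebook made of the two point masses with equal weights shows that $J^*\le\log2$.

If $Z$ were constant, then $\inf_rG(r)=\beta\log2>J^*$. So Theorem~\ref{main} fails for an arbitrary $Z$.

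Now let $Z$ be uniform on $[0,1]$, and fix a continuous softmax network with a compact parameter set $\Theta$. Its output probabilities are bounded by some $\alpha<1$. Put $\bar r=\frac1m\sum_jr_\theta(\cdot|z_j)$. Since $r_\theta^\beta\le\alpha^{\beta-1}r_\theta$,
\[
F(\theta)\ge(\beta-1)\log\frac1\alpha+\frac1n\sum_{i=1}^n\log\frac1{\bar r(x_i)}.
\]
The last term is at least the empirical entropy of $x_1,\dots,x_n$, which tends to $\log2$. Thus $\liminf\widehat G_{mnl}(\Theta)>J^*$ almost surely, and no single compact domain serves for every $\varepsilon$ in Theorem~\ref{cons}.

\subsection{The Reference Word}

Let $X=Y$ be geometric, let $Q$ be the law of $Y$, and let $r_t$ be the point mass at $t$. Then $E[-\log A(X)]=H(Y)<\infty$. Every finite sample misses some symbol, however, so $E[-\log A_m(X)]=\infty$ for all $m$. The word $p_Y$ in the proof of Theorem~\ref{main} covers the missed symbols, at a price that vanishes with $\delta$.

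\section{Conclusion}

The triple minimization and the MA-IB model have the same value because both reduce to finite codebooks. Sampling turns a feasible point of either problem into a codebook, and a finite partition turns a codebook into a feasible point of either problem. For finite label sets, rounding the codebooks also proves consistency of the neural estimator, with no restriction on how fast the networks grow.

\end{document}
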